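# The Maximal Code Size of Energy Harvesting AWGN Channels with Infinite Buffer, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian channel whose transmitter harvests energy into an initially empty, infinite buffer. The arrivals are i.i.d. with a finite third moment and are known causally at the transmitter only. For each fixed average error probability $\varepsilon$, we show that the logarithm of the maximal code size is $nC_{EG}+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+(\frac12-\kappa)\log n+O(1)$. The constants $C_{EG}$ and $V$ are explicit. The constant $\kappa>0$ is a limit of finite-dimensional Gaussian optimization problems, and depends on the arrivals only through their mean and variance.

## I. Introduction

Capacity describes what codes can do as their length tends to infinity. At a given length and error probability the best rate differs from capacity, and finite blocklength analysis measures this difference.

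The second order term for discrete memoryless channels is due to Strassen [2]. For the additive white Gaussian noise (AWGN) channel it was found by Hayashi [3] and by Polyanskiy, Poor and Verdú [4]. The converse in [4] and the achievability result of Tan and Tomamichel [5] together determine the maximal code size of that channel up to a constant factor.

An energy harvesting transmitter, such as a solar powered sensor, can spend only what it has already collected. With an infinite buffer, its capacity equals that of an AWGN channel whose power is the mean arrival [6], [7].

Fong, Tan and Yang [8] achieved a backoff from capacity of $O(\sqrt{\log n/n})$. Shenoy and Sharma [1] reduced this to $O((\log n)^a/\sqrt n)$ for every $a>0$. The order $1/\sqrt n$ was later established by Shenoy and Sharma [9] and by Fong, Tan and Özgür [10], and Fong, Yang and Yener [11] improved the achievable coefficient at high power. The lower and upper bounds on the logarithm of the code size in these papers differ by order $\sqrt n$.

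In this paper we reduce the gap to $O(1)$, which is the precision of [4], [5]. We assume a finite third moment of the arrivals, as the converse in [10] does, whereas [1] needs only a second moment. The proof compares codes, in both directions, with a Gaussian model for the energies of blocks of symbols. The errors of this comparison are summable over time scales. We then show that the cost of the model is linear in the number of scales, up to a bounded term.

We use random coding over causal strategies in the sense of Shannon [12], the random coding union bound with the density argument of [4], [5], and a converse of Verdú–Han type [13].

Section II describes the model and states the theorem. Section III contains the proof, and Section IV concludes.

## II. Preliminaries

Logarithms are natural. We write $\phi$ for the standard normal density in any dimension, $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Inside a divergence, a random variable stands for its law.

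### A. AWGN without energy harvesting

The channel output is $W_i=X_i+Z_i$, where the $Z_i$ are i.i.d. $\mathcal N(0,1)$. Other noise variances reduce to this case by scaling. Under the constraint $\|X\|^2\le nP$, the maximal code size satisfies [4], [5]
$$\log M=\frac n2\log(1+P)+\sqrt{\frac{nP(P+2)}{2(1+P)^2}}\,\Phi^{-1}(\varepsilon)+\frac12\log n+O(1).$$

### B. AWGN with energy harvesting

We use the model of [1]. The arrivals $Y_i\ge0$ are i.i.d. with mean $P>0$ and variance $s^2\ge0$. They are independent of the noise and of the uniformly distributed message. The symbol $X_i$ is a function of the message and of $Y_1,\dots,Y_i$, and must satisfy
$$\sum_{i\le t}X_i^2\le\sum_{i\le t}Y_i,\qquad 1\le t\le n.$$
The decoder sees only $W$. Let $M^*(n,\varepsilon)$ be the largest number of messages for which average error probability at most $\varepsilon$ is attainable. Put
$$C_{EG}=\tfrac12\log(1+P),\qquad V=\frac{2P(P+2)+s^2}{4(1+P)^2},\qquad v=2(1+P)^2 .$$

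### C. A Gaussian model for block energies

A *profile* of length $J$ is a sequence of integers $d_0,\dots,d_{J-1}$ with
$$1\le d_j\le 1+\min(j,J-1-j),\qquad |d_{j+1}-d_j|\le1 .$$
The largest profile is called the *tent*.

Fix $H>0$. *Scale* $j$ is the interval $(H2^j,H2^{j+1}]$, and $d_j$ is its *depth*. Cut it into $m_j$ blocks of equal length $h_{(j)}$, where $m_j$ is the power of two in $[d_j^6,2d_j^6)$.

Take two copies of this grid. Time runs outward through the first (the *opening side*) and then inward through the second (the *closing side*). On each side the blocks are numbered outward, and block $k$ is $(t_{k-1},t_k]$, of length $h_k$. Vectors and sums indexed by $k$ include both sides.

A *strategy* is a joint law of three objects: a variable $S$ in a standard Borel space, variables $A_k\sim\mathcal N(0,s^2)$, and *levels* $B_k\ge0$ attached to the points $t_k$. We require $B_0=0$ on each side. We also require causality: $A_k$ is independent of the collection consisting of $S$, the $A$'s of earlier blocks, and the levels up to the time block $k$ is entered. Put
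$$U_k=A_k\mp\frac{B_k-B_{k-1}}{\sqrt{h_k}},\tag{1}$$
with the upper sign on the opening side.

Let $N'\sim\mathcal N(0,4PI)$ and $N''\sim\mathcal N(0,2I)$ be independent of each other and of the strategy. Put $N=N'+N''$ and $\gamma=\mathcal N(0,vI)$. The *cost* of the strategy is
$$\mathcal L=\mathcal L(S,U)=D(U+N\,\|\,\gamma)+I(U;U+N'\mid S).\tag{2}$$

Here $S$ represents the message and $B$ the buffer, while $A_k$ and $U_k$ are the normalized energies harvested and spent. The first term of (2) charges for output energies that differ in law from those of a Gaussian codebook. The second charges for output information that is not about the message.

Let $\ell_J$ be the infimum of $\mathcal L$ on the tent of length $J$. By scaling, it does not depend on $H$. We can now state the main theorem.

**Theorem 1.** *There is a constant $\kappa=\kappa(P,s^2)\in(0,\infty)$ such that $\ell_J=\kappa J\log2+O(1)$. If $E[Y^3]<\infty$, then for every fixed $\varepsilon\in(0,1)$,*
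$$\log M^*(n,\varepsilon)=nC_{EG}+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\Big(\frac12-\kappa\Big)\log n+O(1).\tag{3}$$
*The bound on the remainder in (3) depends on $\varepsilon$ and on the law of $Y$.*

## III. Proof of Theorem 1

Put $z=\Phi^{-1}(\varepsilon)$, $\tau=nC_{EG}+z\sqrt{nV}$ and
$$\Delta_n=\tau+\tfrac12\log n-\log M^*(n,\varepsilon).$$
The letters $C,c$ denote positive constants that may change from line to line. They never depend on $n$, the profile or the strategy. When a single block is discussed, $h$, $d$ and $j$ are its length, depth and scale.

Fix $H$ to be a power of two so large that all block lengths are integers and $h^{1/10}/d^{43}$ always exceeds a sufficiently large constant. Let $J=J(n)$ be the largest integer with $H2^J\le n/4$. Lay the opening side on the first $H(2^J-1)$ slots and the closing side on the last $H(2^J-1)$ slots. The remaining slots form the *middle block*, indexed by $*$ and given depth 1. From now on, $X_k,Z_k,W_k$ denote the vectors in block $k$.

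There are $O(\log^7n)$ blocks, and neighbouring blocks have comparable lengths and depths. Also
$$1/h+h/n\le Ce^{-cd}.\tag{4}$$

For a strategy, let $D_j$ be the divergence from $\gamma$ of the scale $j$ coordinates of $U+N$, computed on each side separately and then added. Thus $\sum_jD_j\le\mathcal L$. Define the *overhead*
$$\Omega=\sum_jd_j^{-2}(1+D_j)^{3/4}\ge1 .$$

**Proposition 1.** *For all large $n$, every strategy on every profile of length $J(n)$ satisfies $\Delta_n\le\mathcal L+C\Omega$.*

**Proposition 2.** *For all large $n$, some strategy of finite cost on the tent of length $J(n)$ satisfies $\Delta_{n-1}\ge\mathcal L-C\Omega$.*

Subsections A and B develop tools used in both directions. Subsections C and D prove Proposition 1, and E proves Proposition 2. Subsections F and G deduce the theorem.

### A. Estimates for Strategies

The Donsker–Varadhan inequality states that $E_\mu f\le D(\mu\|\nu)+\log E_\nu e^f$. Let $a$ be a unit vector supported on one side of scale $j$. Taking $f(y)=\langle a,y\rangle^2/4v$ gives
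$$E\langle a,U\rangle^2\le C(1+D_j).\tag{5}$$
Summing (1) over blocks, we obtain for block $k$ in scale $j$
$$\|B_k\|_2\le C\beta_j\sqrt{t_k},\qquad\text{where }\ \beta_j=\sum_{i\le j}2^{(i-j)/2}\sqrt{1+D_i}.\tag{6}$$

Since $d_i\le d_j(1+|i-j|)$, Jensen's inequality gives $\sum_jd_j^{-2}\beta_j^{3/2}\le C\Omega$. An error of at most $Cd^{-8}\beta_j^{3/2}$ per block therefore sums to at most $C\Omega$. We call such errors *negligible*.

Next define the cap
$$b(t)=\min_i d_i^{40}\Big(\sqrt{H2^i}+t/\sqrt{H2^i}\Big).$$
It is concave and increasing. On scale $j$ it is within constant factors of $d_j^{40}\sqrt t$.

**Lemma 1.** *Let $B_k\ge0$, $B_0=0$ and $\bar B_k=\min(B_k,b(t_k))$. Put $x_k=\mp(B_k-B_{k-1})/\sqrt{h_k}$, and define $\bar x_k$ from $\bar B$ in the same way. Then $|\bar x_k|\le Cd^{43}$ and $\langle\bar x,x-\bar x\rangle\ge0$. In particular $\|\bar x\|\le\|x\|$.*

*Proof.* The first claim follows from $t_k/h_k\le4d^6$. For the second, work on one side. Let $o_k=B_k-\bar B_k\ge0$, and let $\sigma_k$ and $b'_k$ be the slopes of $\bar B$ and $b$ across block $k$. If $o_k>0$ then $\sigma_k\ge b'_k$. If $o_{k-1}>0$ then $\sigma_k\le b'_k$. Hence
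$$\langle\bar x,x-\bar x\rangle=\sum_k\sigma_k(o_k-o_{k-1})\ge\sum_kb'_k(o_k-o_{k-1}).$$
The last sum is nonnegative by summation by parts, because $o_0=0$ and $b'_k$ is positive and nonincreasing. ∎

We also need continuity of entropy under couplings, in the spirit of [15]. Write $\mathsf h$ for differential entropy. Let the $\Gamma_k$ be independent of everything else and of each other, with $\Gamma_k$ uniform on $[0,d^{-4}]$. Define $\bar{\mathsf h}(F\mid\cdot)=\mathsf h(F+\Gamma\mid\cdot)$.

**Lemma 2.** *For integrable vectors $F,F'$ and any conditioning,*
$$|\bar{\mathsf h}(F\mid\cdot)-\bar{\mathsf h}(F'\mid\cdot)|\le C\sum_kd^2\sqrt{E|F_k-F_k'|}.\tag{7}$$
*We always have $\bar{\mathsf h}\ge\mathsf h$. If $F$ is $U+N$ or $U+N'$, and the noise is independent of $U$ and the conditioning, then $\bar{\mathsf h}(F\mid\cdot)\le\mathsf h(F\mid\cdot)+C\sum_jd_j^{-2}$.*

*Proof.* Let $[F]_k=\lfloor d^4F_k+\vartheta_k\rfloor$, with independent $\vartheta_k$ uniform on $[0,1]$. The dithered quantization identity [14] says that $\bar{\mathsf h}(F\mid\cdot)$ equals the discrete entropy of $[F]$ given $\vartheta$ and the conditioning, plus $\sum_k\log d^{-4}$.

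The left side of (7) is therefore at most the sum of the entropies of the integers $[F]_k-[F']_k$. These have mean absolute values $d^4E|F_k-F'_k|$. An integer variable with mean absolute value $\mu$ has entropy at most $C\sqrt\mu$, which proves (7).

Finally, $\bar{\mathsf h}-\mathsf h=I(\Gamma;F+\Gamma\mid\cdot)\ge0$. In the stated case this is at most $I(\Gamma;\Gamma+N')\le C\sum_kd^{-8}$. ∎

### B. Linearizing the Error Probability

Let $q$ be the $\mathcal N(0,(1+P)I)$ density, and put $i_n=\log(\phi(Z)/q(W))$. Then
$$2(1+P)(i_n-nC_{EG})=\|X\|^2-nP+2\langle X,Z\rangle-P(\|Z\|^2-n).\tag{8}$$
For an interval $I$ of slots and a block $k$, define
$$\hat A_I=\frac{\sum_{t\in I}(Y_t-P)}{\sqrt{|I|}},\quad\hat U_k=\frac{\|X_k\|^2-hP}{\sqrt h},\quad\hat N'_k=\frac{2\langle X_k,Z_k\rangle}{\sqrt h},\quad\hat N''_k=\frac{\|Z_k\|^2-h}{\sqrt h},$$
$$\Xi_k=\frac{\|W_k\|^2-h(1+P)}{\sqrt h}=\hat U_k+\hat N'_k+\hat N''_k .$$

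Let $\mathcal X$ be the σ-field generated by the message, the codebook, the arrivals and all auxiliary randomness. It determines $X$ and is independent of $Z$. Choose an $\mathcal X$-measurable two-dimensional subspace containing $X_*$. Let $\mathcal G$ be generated by $\mathcal X$, the noise on the two sides, and the projection of $Z_*$ on this subspace. Fix a partition of the slots into $O(\log^7n)$ intervals $I$. The underlying probability measure is $\mathbb P$.

The next lemma shows that a small random loss in $i_n$ matters only through its mean under a tilted measure.

**Lemma 3.** *Suppose $E\big|\|X\|^2-\sum_tY_t\big|\le C$. There are a probability $\tilde{\mathbb P}\le C\mathbb P$ on $\mathcal G$, equivalent to $\mathbb P$, and $\mathcal G$-measurable variables $A_I,N'_k,N''_k$ with the following properties.*

*(a) $A_I$ is a fixed function of the arrivals in $I$ and earlier intervals, and of auxiliary uniform variables attached to those intervals. Under $\tilde{\mathbb P}$:*

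- *the message, the codebook and the encoder's other randomness keep their joint law;*
- *$A_I$ is $\mathcal N(0,s^2)$ and is independent of these together with the earlier intervals;*
- *$(N',N'')$ has the law given in Section II-C and is independent of $\mathcal X$.*

*(b) Under $\mathbb P$ we have $\|A_I-\hat A_I\|_2\le C(|I|^{-1/8}+\sqrt{|I|/n})$, and*
$$|N'_k-\hat N'_k|+|N''_k-\hat N''_k|\le(1+|\hat U_k|^{1/2})\zeta_k\quad\text{with}\quad\|\zeta_k\|_3\le Ce^{-cd}.$$

*(c) If $\Lambda$ and $R$ are $\mathcal G$-measurable and $|\Lambda|\le2n^{1/20}$, then*
$$\mathbb P(i_n\le\tau+\Lambda+R)=\varepsilon+\frac{\phi(z)}{\sqrt{nV}}\Big(\tilde E\Lambda+O(1+E|R|)\Big).$$

*Proof.* By the nonuniform Berry–Esseen theorem [16], a standardized sum of $h$ i.i.d. variables with a finite third moment is within $Ch^{-1/2}$ in $L^1$ of its quantile-coupled normal variable. We define three families of standard normal variables.

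- Couple $\hat A_I$ to $sg_I$, breaking ties with an auxiliary uniform variable. If $s=0$, omit $g_I$ and set $A_I=0$.
- For each block, including the middle, let $g'_k$ be the component of $Z_k$ along $X_k$. Use any fixed direction if $X_k=0$.
- For each side block, couple the squared norm of the rest of $Z_k$ to $g''_k$.

Interpolating with higher moments gives $\|\hat A_I-sg_I\|_2\le C|I|^{-1/8}$ and $\|\hat N_k''-\sqrt2g_k''\|_3\le Ch^{-c}$. Put
$$\Sigma=\frac{1}{2(1+P)\sqrt V}\Big(s\sum_I\sqrt{\tfrac{|I|}n}\,g_I+2\sqrt P\sum_{k,\,*}\tfrac{\|X_k\|}{\|X\|}g'_k-\sqrt2P\sum_k\sqrt{\tfrac{h_k}n}\,g''_k\Big).$$
If $X=0$, give all the weight in the second sum to the middle block.

Write $\Sigma=\sum_ia_ig_i$, listing the arrival variables first and in time order. Then $\sum_ia_i^2=1-a_*^2$ for a deterministic $a_*\ge c$, and $\Sigma\sim\mathcal N(0,1-a_*^2)$. By (8),
$$i_n=nC_{EG}+\sqrt{nV}(\Sigma+\rho+a_*\eta).$$
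Here $\rho$ is $\mathcal G$-measurable with $E|\rho|\le Cn^{-1/3}$. The variable $\eta$ is independent of $\mathcal G$, and is a centred and rescaled chi-square variable with $h_*-2$ degrees of freedom. Its density is uniformly within $Cn^{-1/2}$ of $\phi$. Define
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=w=\frac{\phi((z-\Sigma)/a_*)}{a_*\,\phi(z)}.$$

Let $\Sigma_i=\sum_{l<i}a_lg_l$ and $r_i^2=1-\sum_{l<i}a_l^2\ge a_*^2$. Under $\tilde{\mathbb P}$, the conditional law of $g_i$ given its past is normal, with mean $a_i(z-\Sigma_i)/r_i^2$ and variance $1-a_i^2/r_i^2$. For an arrival variable, the past means the variables listed in (a). For a noise variable, it means $\mathcal X$ and the preceding $g$'s.

Standardize $g_i$ by this mean and variance, and multiply by $s$, $2\sqrt P$ or $\sqrt2$ as appropriate. This defines $A_I,N'_k,N''_k$ and proves (a).

Standardizing changes $g_i$ by at most $C|a_i|(1+|g_i|+|\Sigma_i|)$, and the bracket has bounded moments of every order. We also have:

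- $\|X_k\|^2\le Ch(1+|\hat U_k|)$;
- $\mathbb P(\|X\|^2<nP/4)\le C/n$;
- $|\hat N'_k-2\sqrt Pg'_k|\le2h^{-1/4}|\hat U_k|^{1/2}|g'_k|$.

Together with (4), these bounds prove (b).

Given $\mathcal G$, the density of $i_n$ is at most $C/\sqrt n$, which accounts for $R$ in (c). Within $2n^{1/20}$ of $\tau$, this density equals $(\phi(z)w+O(|\rho|+n^{-1/3}))/\sqrt{nV}$, which accounts for $\Lambda$.

It remains to show that $\mathbb P(i_n\le\tau)=\varepsilon+O(n^{-1/2})$. In (8), write $\langle X,Z\rangle=\|X\|g$. Replace $\|X\|g$ by $\sqrt{nP}g$, and $\|X\|^2$ by $\sum_tY_t$. The change is bounded in $L^1$ and is independent of the squared norm of the noise orthogonal to $X$. It therefore alters the probability by $O(n^{-1/2})$. The resulting variable has the law of
$$\sum_t\big(Y_t-P+2\sqrt PZ_t-P(Z_t^2-1)\big),$$
and the Berry–Esseen theorem completes the proof. ∎

### C. Codebook Generation and Encoding

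Fix a strategy of finite cost. Each codeword consists of a sample of $S$ and an independent vector $G\sim\mathcal N(0,I_n)$. The $M$ codewords are independent. In block $k$, put $\Theta_k=G_k/\|G_k\|$. We write $G_t$ and $\Theta_t$ for the coordinates in slot $t$.

The encoder will use private randomness. This is fixed at the end, together with the codebook, without increasing the average error probability.

We first show how to steer the buffer towards prescribed targets without ever overdrawing it.

**Lemma 4.** *Suppose each block has a target $T$, known when the block begins, with $d\sqrt h\le T\le Cd^{43}\sqrt h$. There is a causal encoder $X_t=\sqrt{e_t}\,\Theta_t$ that obeys the energy constraints and has the following properties.*

*(i) In each block, $\|\max_t|e_t-hP|\|_3\le Cd^{43}\sqrt h$. The energy left after slot $n$ has bounded mean.*

*(ii) In each block but the first, except with probability $Ce^{-cd}$, every $e_t$ equals $hP+T'+\sqrt{h'}\hat A'-T$. Primes refer to the preceding block.*

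*Proof.* Let $B$ be the stored energy when a block begins. Set aside $(B-T)^+$. The rest of the stored energy, together with the new arrivals, forms the *account*.

A slot sent in *mode* $l$ uses $e_t=(B-T)^++e^{(l)}$ and charges $e^{(l)}\Theta_t^2$ to the account, where
$$e^{(0)}=hP-(T-B)^+,\qquad e^{(l)}=(1-\theta_l)P\|G_k\|^2,\quad\theta_l=\min(1,4^ld/\sqrt h)\quad(l\ge1).$$
The energy set aside is used up exactly by the end of the block. Let $\bar l$ be the first mode with $\theta_l=1$. Define floors $f_l=2^{-l}\sqrt h$ for $l<\bar l$, and $f_{\bar l}=0$.

Let $c_1$ be a small constant. The block starts in mode 0 if $B\ge\max(1,c_1d)\sqrt h$. Otherwise it starts in the least mode $l\ge1$ with $B\ge f_{l-1}$, or in mode $\bar l$ if there is none. In each slot, the encoder uses the least mode $l$, not below the current one, that leaves at least $f_l$ in the account. Mode $\bar l$ is always possible, so the energy constraints hold.

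*Proof of (i).* For $1\le l<\bar l$, consider the walk through the block with steps $Y_t-(1-\theta_l)PG_t^2$. Call it *good* if it never falls by more than $f_l$ over any interval and it ends above $\sqrt h$. Since $Y\ge0$, a step $\sigma$ satisfies $Ee^{-c\theta_l\sigma}\le e^{-c'\theta_l^2}$ for suitable $c,c'>0$.

Mark time 0, and mark each later time at which the walk has gained $f_l/2$ since the previous mark. The expected number of marks is at most $1+C(h\theta_l+\sqrt h)/f_l$. A fall larger than $f_l$ takes the walk $f_l/2$ below its value at some mark. For a given mark, the supermartingale inequality bounds the probability of this by $e^{-c\theta_lf_l/2}$. Adding Chernoff's bound for the end point, we find that walk $l$ fails to be good with probability at most $Ce^{-c2^l}$.

Let $L\in[1,\bar l]$ be the least index such that all walks with index in $[L,\bar l)$ are good. Then $\|4^L\|_3\le C$. A mode $l\in[L,\bar l)$ is reached with at least $2f_l$ in the account, so it is never exceeded. Thus all modes used are at most the larger of $L$ and the starting mode.

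The block ends with at least $f_L$ in store. If the starting mode is at most $L$, this follows from the floors. Otherwise it follows from the end point of walk $L$. Hence the next block starts in a mode at most $L+C$. This remains true when $L=\bar l$, because neighbouring values of $\bar l$ differ by a bounded amount. In the first block, $\bar l$ itself is bounded.

It follows that the maximum of $|e^{(l)}-hP|$ over the modes used has $L^3$ norm at most $Cd^{43}\sqrt h$. The energy stored at the end of the block is at most this maximum plus $T+\sqrt h|\hat A|$, and $\|\hat A\|_3\le C$. This bounds $(B-T)^+$ in the next block, and also the final leftover, since the last block has length $H$.

*Proof of (ii).* We may assume that $d$ is large. Call a block *regular* if all partial sums of $P-Y_t$, and the absolute values of all partial sums of $P(G_t^2-1)$, are at most $c_1d\sqrt h/10$. By exponential maximal inequalities, a block is irregular with probability at most $Ce^{-cd}$.

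A regular block that starts in mode 0 keeps at least $0.7c_1d\sqrt h\ge f_0$ in its account. It therefore stays in mode 0 and ends with $T+\sqrt h\hat A\ge d\sqrt h/2$. A regular block that starts in another mode charges at most $(1-\theta_1)P\|G_k\|^2$ to its account, and ends with at least $3Pd\sqrt h$.

For small $c_1$, the next block starts in mode 0 in both cases. So the identity in (ii) holds whenever the block and its two predecessors are regular. ∎

**Delaying the arrivals.** The strategy needs $A_k$ before block $k$ begins. Let $I_k$ be block $k$ moved earlier by $\sum_{i\le j}h_{(i)}$ slots. This delay lies between $h$ and $Ch$.

On the opening side, omit $I_k$ for the first block of each scale, and draw an *artificial* $A_k\sim\mathcal N(0,s^2)$ privately. The other opening intervals tile an initial stretch of time. On the closing side, the intervals leave a *gap* of length $h_{(j+1)}$ before those of scale $j$, for each $j<J-1$.

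Apply Lemma 3 to the partition formed by these intervals, the gaps and the two remaining stretches. The encoder sets $A_k=A_{I_k}$ for the blocks that are not artificial. It draws the levels $B_k$ in time order from the conditional laws of the strategy. Under $\tilde{\mathbb P}$, the triple $(S,A,B)$ then has exactly the law of the strategy.

**The ideal energies.** Let $\bar A$ denote $A$ clipped to $[-d,d]$, and take $\bar B,x,\bar x$ from Lemma 1. For the gap $I$ before closing scale $j$, put $Q_j=\sqrt{|I|}\,\bar A_I$. Put $Q_j=0$ where there is no gap, in particular on the opening side.

Let the *reserve* $r(t)$ be linear on each scale and constant on the last one, with $r(H2^j)=C_1d_j\sqrt{h_{(j)}}$. Define
$$\xi_k=\frac{\mp(r(t_k)-r(t_{k-1}))+Q_j/m_j}{\sqrt{h_k}},\qquad U^\circ=\bar A+\bar x+\xi .$$
Then $|U^\circ_k|\le Cd^{43}$. We claim that under $\tilde{\mathbb P}$,
$$\mathcal L(S,U^\circ)\le\mathcal L(S,U)+C\Omega.\tag{9}$$

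The vector $\xi$ is independent of $(S,U)$, and its scale $j$ part has norm at most $Cd_j/\sqrt{m_j}\le Cd_j^{-2}$. Convexity of divergence and the chain rule, followed by (5), give
$$\mathcal L(S,U+\xi)\le\mathcal L(S,U)+\frac{2\langle \tilde EU,\tilde E\xi\rangle+\tilde E\|\xi\|^2}{2v}+I(\xi;\xi+N')\le\mathcal L(S,U)+C\Omega .$$

We next pass from $U+\xi$ to $U^\circ$. Up to an additive constant that depends only on $P$ and the grid,
$$\mathcal L(S,U)=\frac{\tilde E\|U\|^2}{2v}-\mathsf h(U+N)+\mathsf h(U+N'\mid S).\tag{10}$$
Under $\tilde{\mathbb P}$, the bound (6) and the size of the cap give
$$\|x_k-\bar x_k\|_1\le C\beta_j^2d^{-37},\qquad\|x_k-\bar x_k\|_{3/2}\le C\beta_j^{4/3}d^{-10}.$$
By Lemma 2 and the first bound, replacing $x$ by $\bar x$ changes the entropies in (10) negligibly. Since $\|\bar x\|\le\|x\|$, it raises the second moment by at most $2\sum_k\tilde E|A_k+\xi_k||x_k-\bar x_k|$. This is negligible by Hölder's inequality and the second bound. Clipping $A$ costs $Ce^{-cd}$ per block. This proves (9).

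**The targets.** The target of a side block $k$ is the sum of the following terms:

1. the value of $\bar B+r$ at the point where the block is left;
2. on the opening side, $-\sum\sqrt{h_i}\bar A_i$, taken over the artificial blocks $i\le k$;
3. on the closing side, $Q_j/m_j$ times the number of blocks of scale $j$ that come after block $k$;
4. the sum of $Y_t-P$ from the end of $I_k$ to the start of block $k$, clipped to $[-d\sqrt h,d\sqrt h]$.

The target of the middle block is the value of $\bar B+r$ at the start of the closing side. Terms 2 to 4 are $O(d\sqrt h)$, so Lemma 4 applies once $C_1$ is large. Part (i) of that lemma supplies the hypothesis of Lemma 3.

By the Berry–Esseen theorem, the clipping in term 4 is active with probability at most $Ce^{-cd}$. Suppose it is inactive for two consecutive blocks on one side. Then the value in Lemma 4(ii) is $hP+\sqrt hU_k^\circ$, plus one term $\sqrt{|I|}(\hat A_I-\bar A_I)$ for each of the at most two intervals newly used at block $k$. Lemma 3(b), Lemma 4 and Hölder's inequality now give
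$$\big\|\max_t|e_t-hP-\sqrt hU^\circ_k|\big\|_2\le Ce^{-cd}\sqrt h .$$
For $d=1$, this follows from Lemma 4(i) alone.

Define the ideal input by $X^\circ_k=\big(\sqrt{hP}+U^\circ_k/(2\sqrt P)\big)\Theta_k$ and $X^\circ_*=\sqrt PG_*$. Using $|\sqrt e-a|\le|e-a^2|/a$, we obtain
$$E(\hat U_k-U^\circ_k)^2+E\|X_k-X^\circ_k\|^2\le Ce^{-cd},\qquad E\|X_*-X_*^\circ\|^2\le C.\tag{11}$$

### D. Decoder Design and Error Analysis

The subscript $e$ denotes restriction to the two sides. Let $p^\circ(w_e\mid S,G)$ and $p^\circ(w_e)$ be the conditional and unconditional densities of $X^\circ_e$ plus independent standard noise, where $(S,U^\circ)$ has its $\tilde{\mathbb P}$-law and is independent of $G$. The decoder selects the codeword that maximizes
$$\mathsf m=\frac{p^\circ(W_e\mid S,G)}{p^\circ(W_e)}\cdot\frac{\phi(W_*-\sqrt PG_*)}{q(W_*)}.$$

For each fixed output, the metric of an independent codeword has mean 1. Tilt the law of that codeword by its metric. The two factors remain independent. The logarithm of the second becomes a scaled and shifted noncentral chi-square variable, whose density is at most $C/\sqrt n$. Undoing the tilt shows that the metric is at least $e^y$ with probability at most $Ce^{-y}/\sqrt n$.

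By the union bound, the error probability is therefore at most
$$E\min\Big(1,\frac{CM}{\sqrt n\,\mathsf m}\Big)=\mathbb P\Big(\log\mathsf m\le\log\frac{CM}{\sqrt n}+\mathcal E\Big).\tag{12}$$
Here $\mathsf m$ belongs to the transmitted codeword, and $\mathcal E$ is an independent standard exponential variable.

We need one estimate for spherical inputs. Write $\phi_a$ for the $\mathcal N(0,aI)$ density.

**Lemma 5.** *Let $p_u$ be the output density for an input uniform on the sphere of radius $\sqrt{hP}+u/(2\sqrt P)$ in $\mathbb R^h$, where $|u|\le P\sqrt h$ and $h\ge4$. With $y=(\|w\|^2-h(1+P))/\sqrt h$,*
$$\log\frac{p_u(w)}{q(w)}\le\log\frac{\phi_{4P+2}(y-u)}{\phi_v(y)}+\frac{C(1+|u|+|y|)^3}{\sqrt h}.$$

*Proof.* The left side is always at most $Ch$, which settles the case $y>\sqrt h$. Assume that $y\le\sqrt h$.

Let $\nu=h/2-1$, and let $\theta$ be one coordinate of a uniform unit vector. Then $Ee^{a\theta}=\Gamma(\nu+1)(2/a)^\nu I_\nu(a)$. The uniform large-order expansion of the Bessel function $I_\nu$ [17] and Stirling's formula give, uniformly in $a\ge0$,
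$$\log Ee^{\nu a\theta}=\nu\Big(\sqrt{1+a^2}-1-\log\tfrac{1+\sqrt{1+a^2}}2\Big)-\tfrac14\log(1+a^2)+O(1/\nu).$$
Hence the left side of the lemma equals $hF+F_0+O(1/h)$, where $F$ and $F_0$ are fixed smooth functions of $(u,y)/\sqrt h$ on a compact set.

The left side is also the log ratio of the two densities of the statistic $y$. For fixed $(u,y)$, the local limit theorem shows that it converges to the Gaussian log ratio on the right. This identifies $F_0(0)$ and the quadratic Taylor polynomial of $F$. Taylor's theorem gives the remainder. ∎

Under $\tilde{\mathbb P}$, let $\Psi$ be the log density of $U^\circ+N$ with respect to $\gamma$, and put
$$\Psi'(y)=\log\frac{\phi_{4P}(y-U^\circ)}{p_{U^\circ+N'\mid S}(y)}.$$
Both functions are at most $C\sum_k(d^{86}+y_k^2)$ in absolute value. Their derivatives in $y_k$ are at most $C(d^{43}+|y_k|)$ in absolute value.

Put $\Upsilon_k=2\sqrt P(\langle W_k,\Theta_k\rangle-\sqrt{hP})$. Given $(S,G)$, only the components of $X_e^\circ$ along the $\Theta_k$ are random. Therefore
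$$\log\frac{\phi(W_e-X^\circ_e)}{p^\circ(W_e\mid S,G)}=\Psi'(\Upsilon).$$
Applying Lemma 5 in each block and averaging over $U^\circ$, we get
$$i_n-\log\mathsf m\le\Psi(\Xi)+\Psi'(\Upsilon)+\tfrac12\|X-X^\circ\|^2+\langle X-X^\circ,Z\rangle+C\sum_k\frac{(d^{43}+|\Xi_k|)^3}{\sqrt h}.$$

By (11), Lemma 4(i) and Lemma 3(b), both $\Xi_k-U^\circ_k-N_k$ and $\Upsilon_k-U^\circ_k-N'_k$ have $L^2(\mathbb P)$ norm at most $Ce^{-cd}$. Also $\|\Xi_k\|_3\le Cd^{43}$. Consequently
$$\log\mathsf m\ge i_n-\Lambda-R,\qquad\Lambda=\Psi(U^\circ+N)+\Psi'(U^\circ+N'),\qquad E|R|\le C\sum_jd_j^{-2}.$$

We have $\tilde E\Lambda=\mathcal L(S,U^\circ)$. Moreover $\|\Lambda\|_2$ is bounded by a power of $\log n$, so clipping $\Lambda$ at $\pm n^{1/20}$ changes it by $o(1)$ in $L^1$. Choose the subspace in the definition of $\mathcal G$ to contain both $X_*$ and $G_*$, so that $R$ is $\mathcal G$-measurable.

Lemma 3(c) now shows that (12) is at most $\varepsilon$ for an integer $M$ with
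$$\log M\ge\tau+\tfrac12\log n-\mathcal L(S,U^\circ)-C\sum_jd_j^{-2}.$$
Together with (9), this proves Proposition 1. ∎

Taking $d_j\equiv1$, $B\equiv0$ and $S$ constant shows in particular that
$$\Delta_n\le C\log n.\tag{13}$$

### E. The Converse

Take an optimal code of length $n-1$, with message $S$. Append one symbol that empties the buffer, so that $\|X\|^2=\sum_tY_t$. Put $\Delta=\tau+\frac12\log n-\log M$, which equals $\Delta_{n-1}+O(1)$. We use the tent, and we use the blocks themselves as the intervals in Lemma 3.

**Reduction to a mean.** Let $p$ denote the true densities under $\mathbb P$, and set
$$\Lambda_1=\log\frac{p(W_e)}{q(W_e)},\qquad\Lambda_2=\log\frac{\phi(Z_e)}{p(W_e\mid S)},\qquad\Lambda=\Lambda_1+\Lambda_2 .$$
Since $Ee^{-\Lambda_1}=Ee^{-\Lambda_2}=1$, both negative parts have exponential tails.

Integrate first over $W_*$, and then over $W_e$ given $S$. This gives $E[e^{\Lambda-i_n};\text{ correct decoding}]=1/M$. Hence
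$$\mathbb P(i_n\le\tau+\Lambda-\Delta)\le\varepsilon+n^{-1/2}.$$
The inequality persists if we replace $\Lambda$ by $\min(\Lambda,n^{1/20})$ and $\Delta$ by $\max(\Delta,-\log n)$. By (13) and Lemma 3(c),
$$\max(\Delta,-\log n)\ge\tilde E\min(\Lambda,n^{1/20})-C.$$
The right side is bounded below, so the maximum equals $\Delta$ for large $n$. It also follows that $\tilde{\mathbb P}(\Lambda>n^{1/20})\le n^{-1/30}$.

Let $\hat{\mathbb P}$ be $\tilde{\mathbb P}$ conditioned on $\{\Lambda\le n^{1/20}\}$. Then
$$\hat{\mathbb P}\le2\tilde{\mathbb P}\le C\mathbb P,\qquad\Delta\ge\hat E\Lambda_1+\hat E\Lambda_2-C.\tag{14}$$

**The strategy.** Apply Lemma 1 to the actual buffer contents at the ends of the blocks. Under $\tilde{\mathbb P}$, the triple $(S,A,\bar B)$ is a strategy of finite cost, with $U=A+\bar x$. The quantities $\mathcal L$, $\Omega$ and $\beta_j$ now refer to this strategy.

Put $\delta=x-\bar x$ and $\mu_k=\hat E|\delta_k|<\infty$. Then $\hat U_k=\hat A_k+\bar x_k+\delta_k$. We have $\delta_k=0$ unless $\bar B$ meets the cap at an end of block $k$. So (6) gives
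$$\hat{\mathbb P}(\delta_k\ne0)\le C\beta_jd^{-40}.\tag{15}$$

Let $u_k$ be $\bar x_k$ plus the value of $A_k+N_k$ clipped to $[-d,d]$. Thus $|u_k|\le Cd^{43}\le h^{1/10}$. Lemma 3(b) and the Cauchy–Schwarz inequality give
$$\Xi_k=u_k+\delta_k+\epsilon_k,\qquad\hat E|\epsilon_k|\le Ce^{-cd}(1+\sqrt{\mu_k}),\tag{16}$$
$$\hat E|\Xi_k-U_k-N_k|+\hat E|\hat U_k+\hat N'_k-U_k-N'_k|\le C(\mu_k+e^{-cd}).\tag{17}$$

We will use the entropies $\bar{\mathsf h}(U+N)$, $\bar{\mathsf h}(U+N'\mid S)$ and $\bar{\mathsf h}(U+N'\mid S,U)$. Each of them changes by $O(1)$ between $\hat{\mathbb P}$ and $\tilde{\mathbb P}$. To see this, use the discrete entropies in the proof of Lemma 2, which are bounded by a power of $\log n$. Conditioning on whether $\Lambda\le n^{1/20}$ changes them by at most $\log2$. The event $\{\Lambda>n^{1/20}\}$ contributes at most $n^{-1/60}$ times a power of $\log n$.

**The term $\Lambda_1$.** Under $q$, the variable $\Xi_k$ has density $e^{-\chi_k}$, where
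$$\chi_k(y)=\tfrac12\log(2\pi v)+\frac{\sqrt h\,y}{2(1+P)}-\Big(\frac h2-1\Big)\log\Big(1+\frac y{\sqrt h(1+P)}\Big)+O(1/h),$$
and the last term does not depend on $y$. This function is convex, and $\chi_k''\ge c$ for $y\le2\sqrt h$. Expanding at a point $u$ with $|u|\le h^{1/10}$ gives, for all $y$,
$$\chi_k(u+y)\ge\tfrac12\log(2\pi v)+\frac{u^2+2uy}{2v}+c\min(y^2,\sqrt h|y|)-Ch^{-1/5}.$$

Take $u=u_k$ and $y=\delta_k+\epsilon_k$. The term containing the minimum is at least
$$2d^{12}(|\delta_k|-|\epsilon_k|)-Cd^{24}\mathbf 1\{\delta_k\ne0\}.$$
Lemma 1 gives $\sum_ku_k\delta_k\ge-\sum_kd|\delta_k|$. Also $\hat Eu_k^2\ge\tilde E(U_k+N_k)^2-Ce^{-cd}$. Using (15) and (16), we obtain
$$\hat E\sum_k\chi_k(\Xi_k)\ge-\tilde E\log\phi_v(U+N)+\sum_k\big(d^{12}\mu_k-C\sqrt{\mu_k}\big)-C\Omega .$$

Since $\hat{\mathbb P}\le C\mathbb P$, data processing gives $\hat E\Lambda_1\ge\hat E\sum_k\chi_k(\Xi_k)-\mathsf h(\Xi)-C$, with the entropy taken under $\hat{\mathbb P}$. Bounding this entropy by Lemma 2 and (17) yields
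$$\hat E\Lambda_1\ge D(U+N\|\gamma)+\sum_k\big(d^{12}\mu_k-Cd^2\sqrt{\mu_k}\big)-C\Omega.\tag{18}$$

**The term $\Lambda_2$.** List the blocks of both sides in order of nonincreasing scale. Then $\Lambda_2=\sum_k\lambda_k$, where
$$\lambda_k=\log\frac{\phi(Z_k)}{p(W_k\mid S,\text{ outputs listed earlier})}.$$
We have $Ee^{-\lambda_k}=1$, so $\hat E\lambda_k^-\le C$.

The quantity $\|Z_k\|^2+2\lambda_k$ is a function of $S$, $W_k$ and the outputs listed earlier. Hence so is
$$\Upsilon_k:=\Xi_k-\hat N''_k-2\lambda_k/\sqrt h=\hat U_k+\hat N'_k-2\lambda_k/\sqrt h .$$

Let $j_0$ be the largest scale containing a block with $\hat E|\lambda_k|>h^{1/4}$, and put $j_0=-1$ if there is none. Call the blocks in scales above $j_0$ *outer*. For the other blocks, redefine $\Upsilon_k=0$.

The sum of $\lambda_k$ over the outer blocks is the $\mathbb P$-information density between $\mathcal X$ and the outer outputs, given $S$. Since $\hat{\mathbb P}\le C\mathbb P$, its $\hat{\mathbb P}$-mean is at least the corresponding mutual information under $\hat{\mathbb P}$, minus $C$. By data processing,
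$$\sum_{k\text{ outer}}\hat E\lambda_k\ge\bar{\mathsf h}(\Upsilon\mid S)-\bar{\mathsf h}(\Upsilon\mid S,U)-C.$$

We now replace $\Upsilon$ by $U+N'$, using Lemma 2. For an outer block, (17) and the choice of $j_0$ give $\hat E|\Upsilon_k-U_k-N'_k|\le C(\mu_k+e^{-cd})$.

If $j_0\ge0$, the other blocks contribute at most $C(1+j_0)^{31}$ to the error in (7). Their terms $\hat E\lambda_k$ sum to at least $h_{(j_0)}^{1/4}-C(1+j_0)^7$. Since $h_{(j_0)}$ grows exponentially in $j_0$, their net contribution is at least $-C$. Therefore
$$\hat E\Lambda_2\ge I(U;U+N'\mid S)-C\sum_kd^2\sqrt{\mu_k}-C\Omega.\tag{19}$$

Finally, $d^{12}\mu-Cd^2\sqrt\mu\ge-C'd^{-8}$ for every $\mu\ge0$. So (14), (18) and (19) prove Proposition 2. ∎

### F. Cutting and Repeating Strategies

Expand both terms of (2) by the chain rule in time order. Let $c_j$ be the total contribution of scale $j$. Then $\sum_jc_j=\mathcal L$ and $c_j\ge D_j$.

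**Lemma 6.** *Take a strategy on the tent of length $J$ and a window of scales $[a,a+L)\subseteq[0,J)$. Put $d_j'=1+\min(j-a,\,a+L-1-j)$. There is a strategy on the tent of length $L$ whose cost and overhead satisfy*
$$\mathcal L'\le\sum_{j=a}^{a+L-1}c_j+C\beta_a^2,\qquad\Omega'\le\sum_{j=a}^{a+L-1}(d'_j)^{-2}(1+c_j)^{3/4}+C\beta_a^2 .$$

*Proof.* On each side, keep only the window, and adjoin to $S$ the coordinates of $U+N'$ that precede it in time. This preserves causality. The costs of the two pieces add up to at most the sum of $c_j$ over the window.

Since $d'_j\le d_j$ and the numbers of blocks are powers of two, the shorter tent is obtained by merging blocks. In merged blocks, $A$, $U$ and the noises are replaced by their normalized sums. By data processing, neither the cost nor any $D_j$ increases.

The innermost scale is now a single block on each side. Reset its inner level to 0. This replaces one coordinate of $U$ by a variable $U'$, and $EU'^2\le C\beta_a^2$ by (6). Deleting a coordinate cannot increase the cost. Adjoining $U'$ increases it by at most
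$$E\,D\big(\mathcal N(U',4P+2)\,\|\,\mathcal N(0,v)\big)+\frac{EU'^2}{8P}\le C\beta_a^2 .$$
The same bound holds for the divergence of the new coordinate. Finally, rescale time and the levels, and take the two sides to be independent. ∎

Let $\kappa_0=\liminf_J\ell_J/J$. On a tent we have $\Omega\le C(1+\mathcal L)^{3/4}$. Proposition 2 and (13) therefore give
$$\kappa_0\le\liminf_n\Delta_n/J(n)<\infty.\tag{20}$$

**Upper bound.** Fix $J$. Take tent strategies of lengths $J'\to\infty$ with $\mathcal L/J'\to\kappa_0$. Average the bounds of Lemma 6 over all windows of length $J$. In the limit, the mean of $c_{a+i}$ is at most $\kappa_0$ for each $i<J$, and the mean of $\beta_a^2$ is at most $C$.

Hence some window gives $\mathcal L'+C\Omega'\le\kappa_0J+C'$, where $C$ is the constant of Proposition 1. It follows that
$$\ell_J\le\kappa_0J+C,\qquad\Delta_n\le\kappa_0J(n)+C.\tag{21}$$

**Repetition.** We next show that every tent strategy of length $L$ satisfies
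$$\kappa_0L\le\mathcal L+C\Omega.\tag{22}$$
Place $K$ independent, rescaled copies of it on consecutive ranges of $L$ scales. On each side, add to the levels of each copy the outermost levels of all copies lying further inward.

The result is a strategy on a profile of length $KL$. Causality holds on the closing side because the outermost level of a copy precedes its closing arrivals. The vector $U$ of each copy is unchanged, so the cost is $K\mathcal L$ and the overhead is $K\Omega$. Apply Proposition 1 with $n=H2^{KL+2}$, let $K\to\infty$, and use (20). This proves (22).

**Lower bound.** Let $C_0$ be the constant of Proposition 2. We claim that every strategy of finite cost on the tent of length $J$ satisfies
$$\mathcal L-C_0\Omega\ge\kappa_0J-C.\tag{23}$$
The left side is at least $\sum_j\big(c_j-C_0d_j^{-2}(1+c_j)^{3/4}\big)$. We trim the two ends by the covering argument used for the Hardy–Littlewood maximal function.

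Put $\theta=4(\kappa_0+1)$. Call an interval of scales *heavy* if the average of $c_j$ on it exceeds $\theta$. Call a scale *light* if it lies in no heavy interval. Let the window $[a,a+L)$ run from the first light scale to the last, with $L=0$ if there is none.

The scales outside the window are covered by heavy intervals that avoid the window. A minimal subcover covers each scale at most twice. So the $c_j$ outside the window sum to at least $\theta(J-L)/2$. Since
$$c_j-C_0d_j^{-2}(1+c_j)^{3/4}\ge c_j/2-Cd_j^{-2},$$
these scales contribute at least $\kappa_0(J-L)-C$.

If $L>0$, both end scales of the window are light. Hence $c_j\le\theta d_j'$ inside the window, and $c_i\le\theta(1+a-i)$ for $i\le a$. It follows that $\beta_a\le C$, and that over the window
$$\sum_jd_j^{-2}(1+c_j)^{3/4}\le\sum_j(d_j')^{-2}(1+\theta d_j')^{3/4}\le C.$$
Lemma 6 and (22) now show that the window contributes at least $\kappa_0L-C$. This proves (23).

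By (21), (23) and Proposition 2,
$$\ell_J=\kappa_0J+O(1),\qquad\Delta_n=\kappa_0J(n)+O(1).$$
Since $J(n)=\log n/\log2+O(1)$, we obtain (3) with $\kappa=\kappa_0/\log2$. The definition of $\ell_J$ involves only $P$ and $s^2$, so the same is true of $\kappa$.

### G. Positivity of $\kappa$

In any strategy, $A$ is independent of $S$. Hence $I(U;U+N'\mid S)\ge I(A;U+N)$, and data processing gives
$$\mathcal L\ge D(U+N\|\gamma)+I(A;U+N)\ge D\big(A-U-N\,\|\,\mathcal N(0,(v+s^2)I)\big).$$

Define
$$F(y)=\sum_jL_j^{-1/2}\Big(\sum_k\sqrt{h_k}\,y_k\Big)^-,$$
where the inner sum runs over the opening blocks in scales at most $j$, and $L_j$ is their total length. The function $F$ is $C\sqrt J$-Lipschitz. Its mean under the Gaussian law above is $J\sqrt{(v+s^2)/2\pi}$.

Since the levels are nonnegative, $EF(A-U-N)\le J\sqrt{(4P+2)/2\pi}$. As $v>4P+2$, the two means differ by at least $cJ$. Gaussian concentration and the Donsker–Varadhan inequality then give $\mathcal L\ge(cJ)^2/(CJ)$. Thus $\kappa>0$, and Theorem 1 is proved. ∎

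## IV. Concluding Remarks

For i.i.d. arrivals with a finite third moment and a fixed average error probability, we have determined the maximal code size up to a constant factor. Compared with the ordinary AWGN channel, the dispersion rises by $s^2/(4(1+P)^2)$ and the coefficient of $\log n$ falls by $\kappa$. There is no further unbounded correction.

We do not have a closed form for $\kappa$, although $\ell_J/(J\log2)$ approximates it to within $O(1/J)$. We also do not know whether the remainder in (3) converges.
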